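\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{opt}[theorem]{Optimization Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Weber Problem under Congestion with Mixed Fleets:\\
The Exact Price of Separation in Product-Form Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the location of a production center from which a fleet of trucks supplies warehouses, with queues for loading and unloading. For identical trucks, Lange and Daduna proved that the demand-weighted Weber point maximizes throughput. We determine how far this extends to trucks that differ in capacity, speed and handling times. We assume product-form stations with non-decreasing service rates, common random routing, and that all trucks circulate. Let $\kappa$ be the ratio of the largest to the smallest value of capacity times speed in the fleet. Our results are:
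(i) No site exceeds the throughput of the Weber point by a factor of more than $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$.
(ii) For Euclidean distances and every layout with at least two warehouse positions this factor is best possible, and no site chosen from the layout alone has a better guarantee.
(iii) With exponential FCFS stations and such a layout, the Weber point is always optimal for a given set of truck types if and only if no type is both larger and faster than another.
The upper bound rests on a comparison inequality for closed multi-class networks, which we derive from Yau's solution of the Calabi conjecture.
\end{abstract}
\underline{Keywords}: Weber problem, heterogeneous fleet, BCMP network, throughput, worst-case analysis, volume polynomial.

\section{Introduction}\label{sect:intro}
We consider the location model of Lange and Daduna \cite{LD}. Trucks are loaded at a center, drive to a randomly selected warehouse, are unloaded, and return. They may have to queue at both ends. The main result of \cite{LD} (Theorem 4.4 there) is a separation property. A site which minimizes the demand-weighted distance, a \emph{Weber point}, maximizes throughput for every number of trucks and all service capacities. The center can therefore be placed before the fleet is known.

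That theorem concerns identical trucks. A plant usually outlives its first fleet, and later fleets contain vehicles of several kinds. The network still has a product-form distribution, and its throughput still depends on the site only through the weighted distance. But throughput may now \emph{grow} with the distance. Long trips keep slow trucks on the road and leave the loading facility to fast ones. Two trucks suffice to make the Weber point the worst site in the convex hull of the warehouses (Example \ref{ex:two}).

We determine the exact size of this effect for product-form stations with non-decreasing service rates. Call capacity times speed the \emph{power} of a truck, let $\kappa$ be the ratio of the largest to the smallest power in the fleet, and put
\begin{equation}\label{eq:gamma}
\gamma(\kappa):=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},
\qquad\text{so that}\qquad
1+\gamma(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.
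\end{equation}
Our contributions are as follows.\\
\textbf{(i)} If the mean length of a round trip grows from $h_0>0$ to $h$, throughput grows by a factor of at most $1+(1-h_0/h)\gamma(\kappa)$. The numbers of trucks, warehouses and servers do not enter, nor do the handling times. The case $\kappa=1$ contains the theorem of \cite{LD}.\\
\textbf{(ii)} For every such pair of sites and every pair of truck types we construct networks which approach this bound. If distances are unbounded, it follows that $1+\gamma(\kappa)$ is the best guarantee for any site chosen from the layout alone.\\
\textbf{(iii)} For the exponential FCFS stations of \cite{LD} and unbounded distances we find the exact worst case for every finite catalogue of truck types. There is no loss precisely if no type is both larger and faster than another.\\
\textbf{(iv)} These losses concern a given fleet, all of which circulates. We show that the Weber point is optimal again if trucks may be withdrawn.\\
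\underline{In short}: separation does not extend exactly to mixed fleets, and its price is $1+\gamma(\kappa)$.

\textbf{Structure of the paper.}
Section \ref{sect:lit} discusses earlier work and Section \ref{sect:problem} introduces the problem. Section \ref{sect:model} contains the model and the results, which we illustrate in Section \ref{sect:num}. The facts we use from the literature are stated in Appendix \ref{sect:pre}. The main proofs are in Appendix \ref{sect:proofs}.\\
\textbf{Conventions:} Monotonicity is meant in the weak sense. For a vector $T$ and an index set $A$ we write $T^A=\prod_{k\in A}T_k$, with $T^\emptyset=1$.

\section{Literature review}\label{sect:lit}
\underline{Location under congestion.} Queueing delays in location models were studied, among others, by Berman, Larson and Chiu \cite{BLC}. The work closest to ours is \cite{LD}, where the vehicles form a closed network with one customer class. We know of no earlier bound for this model with a mixed fleet.

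\underline{Monotonicity in closed networks.} The proof in \cite{LD} uses the fact that throughput increases with the population \cite{vdW}. This was extended to general service times in \cite{AW} and to second-order properties in \cite{SY}. All these results concern a single class, whereas with several classes one class can displace another. The resulting anomaly resembles the Braess paradox for queues found by Cohen and Kelly \cite{CK}, but it involves no choice of routes.

\underline{Multi-class product forms} go back to \cite{BCMP} and \cite{Kelly}. Our examples are evaluated with the integral representation of McKenna and Mitra \cite{MM}. For large-population limits of general closed networks see \cite{ADW}.

\underline{Volume polynomials} record intersection numbers of positive divisor classes. We use Huh's realization of log-concave sequences \cite{Huh}. Operators which preserve volume polynomials are studied in general in \cite{GHMSW}, and Lemma \ref{lem:closure} below collects known cases. Using Yau's theorem \cite{Yau} to turn a matrix inequality into an inequality for intersection numbers is an established method; see Popovici \cite{Pop}, Lehmann and Xiao \cite{LX}, and recently Huh, Micha{\l}ek, Wang and Xiao \cite{HMWX}. Lemma \ref{lem:yau} follows this method. We are not aware of an earlier statement of that particular inequality or of its consequence for queueing networks.

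\section{Problem description}\label{sect:problem}
\underline{Problem setting.} The center has index $1$ and the warehouses have indices $2,\dots,J$. Warehouse $j$ generates a share $\rho_j>0$ of the demand and has distance $d_j(x)\ge0$ from a center at $x\in\R^2$. We call these data the \emph{layout}. The mean length of a round trip is
\[
h(x):=2\sum_{j=2}^J\rho_jd_j(x).
\]
We assume throughout that $h$ has a minimizer $x^*$, a Weber point, and that $h(x^*)>0$. Some statements also require that $h$ be unbounded. All of this holds for distances given by a norm, provided that the warehouses do not all have the same position.

\underline{The question} is how much throughput can be lost by building at $x^*$. The following example shows that there can be a loss.

\begin{example}\label{ex:two}
Take Euclidean distances, one exponential loading server with rate $\mu_1$, and instantaneous unloading. One truck has capacity $4$ and speed $4$. A second truck has capacity $1$ and speed $1$. By \eqref{eq:G} and \eqref{eq:lambda} below, the amount delivered per unit of time is
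\[
\mu_1\,\frac{20+17z}{8+5z+z^2},\qquad z=\mu_1h(x).
\]
The derivative has the sign of $36-40z-17z^2$. Throughput therefore rises strictly up to $z=0.6948\ldots$ and falls thereafter. Fix any bounded region which contains the warehouses and $x^*$. If $\mu_1$ is small enough, then $x^*$ is a worst site of the region, and the optimal sites form a level curve of $h$ outside the region.
\end{example}

\section{Model and main results}\label{sect:model}
\subsection{Details of the problem statement}\label{sect:details}
\underline{The fleet} is $F=\{1,\dots,N\}$. Truck $k$ has capacity $C_k>0$ and speed $S_k>0$, and the pair $(C_k,S_k)$ is its \emph{type}. The \emph{spread} of the fleet is
\[
\kappa:=\max_k C_kS_k\,\big/\min_k C_kS_k .
\]
After loading, each truck selects warehouse $j$ with probability $\rho_j$. The lanes to and from $j$ are infinite servers. On each of them truck $k$ spends a mean time $d_j(x)/S_k$.

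\underline{The stations.} Station $j\in\{1,\dots,J\}$ works at total rate $\mu_j(n)$ when $n$ trucks are present, where
\begin{equation}\label{eq:rates}
0<\mu_j(1)\le\mu_j(2)\le\cdots .
\end{equation}
On each visit truck $k$ brings an amount of work with mean $b_{kj}>0$. Each station is of one of two kinds.
\begin{description}
\item[(FCFS)] There are $s_j$ exponential servers which serve in order of arrival. Here $\mu_j(n)=\mu_j\min(n,s_j)$, and $b_{kj}$ does not depend on $k$.
\item[(PS)] The rate $\mu_j(n)$ is shared equally among the trucks present. The distribution of the work, including its mean, may depend on the truck.
\end{description}
The first kind is the basic station of \cite{LD}. The second includes the infinite servers and processor sharing stations discussed in \cite[Section 4.5]{LD}. Travel times, amounts of work and routing decisions are independent, and the first two have phase-type distributions. A \emph{system} consists of a fleet and stations as above.

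Let $\lambda_k$ be the stationary rate at which truck $k$ completes round trips. The throughput is
\[
TH(F;x):=\sum_{k\in F}C_k\lambda_k ,
\]
and warehouse $j$ receives the share $\rho_j$ of it.

\begin{opt}\label{opt:max}
For a given layout and system, maximize $TH(F;x)$ over $x\in\R^2$.
\end{opt}
For identical trucks this is Optimization Problem 4.2 of \cite{LD}.

\subsection{Main results}
\begin{theorem}\label{thm:upper}
Let $x_0,x$ be sites with $h(x_0)\le h(x)$. Every system whose fleet has spread $\kappa$ satisfies
\begin{equation}\label{eq:main}
\frac{TH(F;x)}{TH(F;x_0)}\le 1+\Big(1-\frac{h(x_0)}{h(x)}\Big)\gamma(\kappa).
\end{equation}
In particular, $x^*$ solves Optimization Problem \ref{opt:max} up to the factor $1+\gamma(\kappa)$. It solves the problem exactly if all trucks have the same power.
\end{theorem}

The bound cannot be improved for any layout or any pair of sites.

\begin{theorem}\label{thm:lower}
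Fix a layout, sites with $h(x_0)<h(x)$, and two truck types with $C_1S_1=\kappa\, C_2S_2$, where $\kappa\ge1$. There is a sequence of systems with single-server stations and trucks of these two types along which the left side of \eqref{eq:main} converges to the right side. If $C_1/C_2=S_1/S_2=\sqrt\kappa$, all stations can be taken of kind (FCFS).
\end{theorem}

Define the \emph{price} $R_\kappa(x_0)$ of a site $x_0$ as the supremum of $TH(F;x)/TH(F;x_0)$ over all sites $x$ and all systems with spread at most $\kappa$.

\begin{cor}\label{cor:price}
If $h$ is unbounded, then $R_\kappa(x^*)=1+\gamma(\kappa)\le R_\kappa(x_0)$ for every site $x_0$.
\end{cor}
\begin{proof}
Since $\gamma$ is increasing, Theorem \ref{thm:upper} gives $R_\kappa(x^*)\le1+\gamma(\kappa)$. Theorem \ref{thm:lower} with $h(x)\to\infty$ gives $R_\kappa(x_0)\ge1+\gamma(\kappa)$ for every $x_0$.
\end{proof}

For the basic stations of \cite{LD} we can separate the roles of capacity and speed.

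\begin{theorem}\label{thm:fcfs}
Let $h$ be unbounded and fix a finite catalogue of truck types. Consider all systems with trucks from this catalogue and with all stations of kind (FCFS). The supremum of $TH(F;x)/TH(F;x^*)$ over these systems and all sites $x$ equals
\[
\Lambda:=\max_{k,l}\left(\frac{\sqrt{C_kS_k}+\sqrt{C_lS_l}}{\sqrt{C_kS_l}+\sqrt{C_lS_k}}\right)^2 ,
\]
where $k$ and $l$ run through the catalogue and may coincide. In particular, $x^*$ is optimal for all these systems if and only if no two types satisfy both $C_k>C_l$ and $S_k>S_l$.
\end{theorem}

The three theorems are proved in Appendix \ref{sect:proofs}.

\begin{rem}
\textbf{(i)} The spread does not involve the handling times. A truck may occupy a station of kind (PS) a thousand times longer than the others. If all powers agree, the Weber point is still optimal.\\
\textbf{(ii)} By the last sentence of Theorem \ref{thm:lower}, the worst case for a given spread already occurs with the stations of \cite{LD}. Only the assumption of identical trucks has to be dropped.\\
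\textbf{(iii)} Both constants have classical forms. The number $1+\gamma(\kappa)$ is the Kantorovich constant of $\sqrt\kappa$. The expression for $\Lambda$ is that of Karamata's bound for the mean of a product divided by the product of the means \cite{Kar}.
\end{rem}

\subsection{Analysis of the model as a BCMP network}\label{sect:bcmp}
Regard each truck as a class of its own. Put $\rho_1=1$ and
\[
T_k=\frac{h(x)}{S_k},\qquad m_{kj}=\rho_jb_{kj},\qquad w_j(n)=\prod_{i=1}^n\frac1{\mu_j(i)} .
\]
Thus $T_k$ is the mean driving time of truck $k$ per round trip. For $A\subseteq F$ define
\begin{equation}\label{eq:G}
G_A(T)=\sum_{(A_0,\dots,A_J)}T^{A_0}\prod_{j=1}^J\Big(|A_j|!\;w_j(|A_j|)\prod_{k\in A_j}m_{kj}\Big),
\end{equation}
where the sum runs over the ordered partitions of $A$ into possibly empty sets. Write $G=G_F$. By the product-form theorem \cite{BCMP}, \cite[Chapter 3]{Kelly}, each summand of $G$, divided by $G$, is the stationary probability that the trucks in $A_0$ are on the road and those in $A_j$ are at station $j$, for all $j$. By Little's formula truck $k$ is on the road with probability $\lambda_kT_k$. Hence
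\begin{equation}\label{eq:lambda}
\lambda_k=\lambda_k(T)=\frac{G_{F\setminus\{k\}}(T)}{G(T)}=\frac{\partial}{\partial T_k}\log G(T).
\end{equation}
These formulas make sense for every positive vector $T$. The main step towards Theorem \ref{thm:upper} compares any two such vectors.

\begin{theorem}\label{thm:compare}
Assume \eqref{eq:rates}. For $T,T'\in(0,\infty)^N$ put $\lambda_k=\lambda_k(T)$ and $\lambda'_k=\lambda_k(T')$. Then
\begin{equation}\label{eq:compare}
\sum_{k=1}^N\Big(1-\frac{\lambda'_k}{\lambda_k}\Big)\big(\lambda'_kT'_k-\lambda_kT_k\big)\ge0 .
\end{equation}
\end{theorem}

The first factor is the relative loss of throughput of truck $k$. The second is the increase in the fraction of time it spends on the road. Individual summands can be negative.

\begin{rem}
Concavity of $\log G$, a property of the kind studied in \cite{BH}, says that $\sum_k(\lambda_k-\lambda_k')(T'_k-T_k)\ge0$. This makes $\sum_k\lambda_k/S_k$ decreasing in $h$ and bounds the loss by the factor $\kappa$. Inequality \eqref{eq:compare} is the stronger statement
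\[
\sum_k(\lambda_k-\lambda_k')(T'_k-T_k)\ge\sum_kT'_k\,\frac{(\lambda_k-\lambda'_k)^2}{\lambda_k}.
\]
The term on the right reduces $\kappa$ to $1+\gamma(\kappa)$.
\end{rem}

\subsection{Selecting the fleet}
Whatever is gained by a longer distance can also be gained by withdrawing trucks.

\begin{prop}\label{prop:park}
For every system and every site $x$ there is a subfleet $A\subseteq F$ with $TH(A;x^*)\ge TH(F;x)$.
\end{prop}
\begin{proof}
Let $T$ and $T+\delta$ be the driving times at $x^*$ and at $x$, so that $\delta\ge0$. Expanding \eqref{eq:G} gives $G_A(T+\delta)=\sum_{R\subseteq A}\delta^RG_{A\setminus R}(T)$. With \eqref{eq:lambda} we obtain
\[
TH(F;x)=\sum_{R\subseteq F}\frac{\delta^RG_{F\setminus R}(T)}{G(T+\delta)}\;TH(F\setminus R;x^*).
\]
The coefficients are non-negative and sum to one.
\end{proof}

Suppose that any subfleet may be chosen and that removing trucks never raises the cost. Then a cheapest fleet which meets the demand at some site can be chosen so that it meets the demand at $x^*$. The joint choice of site and fleet thus remains separable, although the choice of a site for a given fleet does not.

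\subsection{Discussion of the modeling assumptions}
\underline{The star shape} plays no role in Theorem \ref{thm:compare}. The theorem holds for every closed network whose normalization constant has the form \eqref{eq:G} with rates satisfying \eqref{eq:rates}.\\
\underline{Common routing} makes all driving times proportional to the same function $h$. Trucks assigned to particular warehouses are not covered by Theorem \ref{thm:upper}.\\
\underline{FCFS stations} with truck-dependent or non-exponential service times have no product form in general. We make no claim about them.

\subsection{Minimizing round-trip times}
The mean duration of a round trip, averaged over the trips of all trucks, is $Z(x)=N/\sum_k\lambda_k$. Our results apply to it with all $C_k=1$. If $\sigma$ is the ratio of the largest to the smallest speed, then
\[
Z(x^*)\le(1+\gamma(\sigma))\,Z(x)\qquad\text{for all }x.
\]
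For unbounded $h$ this factor is best possible by Theorem \ref{thm:lower}. By Theorem \ref{thm:fcfs} it can be replaced by $1$ when all stations are of kind (FCFS).

\section{Numerical values and discussion}\label{sect:num}
The table shows the share $1/(1+\gamma(\kappa))$ of the optimal throughput which the Weber point guarantees, rounded down.
\begin{center}
\begin{tabular}{|l|r|r|r|r|r|r|r|}\hline
spread $\kappa$ & 1 & 1.5 & 2 & 4 & 9 & 16 & 100\\ \hline
guaranteed share & 1 & 0.989 & 0.970 & 0.888 & 0.750 & 0.640 & 0.330\\ \hline
\end{tabular}
\end{center}
We draw three conclusions for planning.

\textbf{(1)} The loss is of second order for nearly uniform fleets, since $\gamma(\kappa)\sim(\kappa-1)^2/16$ as $\kappa\to1$. It is unbounded in general, since $\gamma(\kappa)\sim\sqrt\kappa/4$ as $\kappa\to\infty$.

\textbf{(2)} Sites close to the Weber point offer little. If $\kappa\le4$ and the mean trip at every candidate site is at most $25\%$ longer than at $x^*$, then by \eqref{eq:main} no candidate raises throughput by more than $2.5\%$.

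\textbf{(3)} If a site with longer trips gives a higher throughput, then by Proposition \ref{prop:park} some trucks should be taken out of service at the Weber point.

\section{Conclusion and directions of further research}
For product-form stations with increasing rates, the separation theorem of \cite{LD} extends exactly to fleets of equal power. For other fleets it holds up to the factor \eqref{eq:main}, which is best possible for every layout and every pair of sites.

Two questions remain. The first is whether a bound depending only on $\kappa$ holds for FCFS stations with truck-dependent service times. The second is whether \eqref{eq:compare} has a probabilistic proof. Such a proof might apply beyond product form.

\appendix
\section{Appendix}
\subsection{Prerequisites from complex geometry}\label{sect:pre}
A \emph{manifold} is here a connected complex projective manifold. Products of divisor classes denote intersection products. We use the following results.
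\begin{description}
\item[(G1)] Every ample class contains a K\"ahler form. Nef real classes are limits of ample rational classes. Pullbacks and non-negative combinations of nef classes are nef \cite[Chapter 1]{Laz}.
\item[(G2)] (Bertini.) On a manifold of dimension at least $2$, some positive multiple of any ample rational class is the class of a smooth connected hypersurface \cite[II.8.18, III.7.9.1]{Har}.
\item[(G3)] Let $\alpha,\alpha'$ be the classes of two ample line bundles on a manifold $X$. Let $\pi$ be the projection to $X$ from the $\PP^1$-bundle of one-dimensional quotients of their direct sum. The tautological class $\zeta$ of this bundle is ample \cite[Section 6.1]{Laz}. It satisfies $(\zeta-\pi^*\alpha)(\zeta-\pi^*\alpha')=0$, so that $\pi_*\zeta^{i+1}=\sum_{a+b=i}\alpha^a\alpha'^b$.
\item[(G4)] (Huh \cite[Theorem 21]{Huh}.) Let $e_0,\dots,e_N$ be a log-concave sequence of positive integers. Then some positive multiple of $\sum_ie_i[\PP^i\times\PP^{N-i}]$ is the class of an irreducible subvariety of $\PP^N\times\PP^N$.
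\item[(G5)] (Yau \cite{Yau}.) Let $\nu$ be a smooth positive volume form of total mass one on an $n$-dimensional manifold. Every K\"ahler class contains a K\"ahler form $\omega$ with $\omega^n=(\int\omega^n)\,\nu$.
\end{description}

\begin{defi}
A homogeneous polynomial $f(y_1,\dots,y_q)$ of degree $n\ge1$ is a \emph{volume polynomial}, written $f\in\V$, if it is a coefficientwise limit of polynomials
\begin{equation}\label{eq:vol}
c\,(y_1\alpha_1+\dots+y_q\alpha_q)^n ,
\end{equation}
where $c>0$ and the $\alpha_i$ are ample rational classes on an $n$-dimensional manifold.
\end{defi}
Volume polynomials have non-negative coefficients. By (G1) we may allow nef real classes in \eqref{eq:vol} without changing $\V$. The following closure properties are known (see \cite{GHMSW}). We include their short proofs.

\begin{lem}\label{lem:closure}
\begin{enumerate}
\item[(a)] $\V$ contains the linear forms with non-negative coefficients. It is closed under products and under linear substitutions with non-negative coefficients.
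\item[(b)] If $f\in\V$ has degree at least $2$, then $\partial f/\partial y_i\in\V$.
\item[(c)] If $f(y,u,u')\in\V$, then $\int_0^vf(y,s,v-s)\,ds\in\V$ as a polynomial in $(y,v)$.
\item[(d)] Let $f(y,z)=\sum_{i=0}^Nf_i(y)z^i\in\V$ have degree $N$, and let $w(0),\dots,w(N)$ be positive and log-concave. Then $\sum_{i=0}^Nw(i)f_i(y)t^i\in\V$.
\end{enumerate}
\end{lem}
\begin{proof}
The operations are continuous in the coefficients, so in (a)--(c) we may start from polynomials of the form \eqref{eq:vol}.

(a) Use $\PP^1$ for linear forms, the product manifold for products, and (G1) for substitutions.

(b) The derivative is $cn\,\alpha_i\,(\sum_ly_l\alpha_l)^{n-1}$. Restrict all classes to a hypersurface as in (G2).

(c) Multiplying all classes by a common integer changes only $c$. We may therefore assume that the classes $\alpha,\alpha'$ attached to $u,u'$ come from line bundles. Put $Y=\sum_ly_l\alpha_l$. By (G3) and the beta integral,
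\[
\frac{(\pi^*Y+v\zeta)^{n+1}}{(n+1)!}
=\sum_{a+b\le n}\frac{Y^{n-a-b}\alpha^a\alpha'^b}{(n-a-b)!}\,\frac{v^{a+b+1}}{(a+b+1)!}
=\int_0^v\frac{(Y+s\alpha+(v-s)\alpha')^n}{n!}\,ds .
\]

(d) We first show that
\[
p(t,u):=\sum_{l=0}^Nw(l)\,\frac{t^l\,u^{N-l}}{l!\,(N-l)!}\in\V .
\]
Approximate the decreasing ratios $w(l)/w(l-1)$ by decreasing rationals and rescale. This reduces the claim to integers $w(l)$. Now take a resolution of singularities of the variety in (G4). The pullbacks $H_1,H_2$ of the two hyperplane classes are nef, and $H_1^lH_2^{N-l}$ is proportional to $w(l)$. Hence $p\in\V$.

By (a) and (c), $\V$ then contains
\[
\int_0^vf(y,s)\,p(t,v-s)\,ds=\sum_{i,l=0}^Nf_i(y)\,w(l)\,\frac{t^l}{l!}\;\frac{i!\,v^{N+1+i-l}}{(N+1+i-l)!}.
\]
Differentiate $N+1$ times in $v$ and set $v=0$. Only the terms with $l=i$ remain, and they give the asserted polynomial.
\end{proof}

\subsection{Proofs}\label{sect:proofs}
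We first approximate the normalization constant by volume polynomials.

\begin{lem}\label{lem:G}
Assume \eqref{eq:rates}. There are $\Psi_M(T,v)\in\V$, $M=1,2,\dots$, such that each $\Psi_M(T,1)$ has degree at most $N$ and $\Psi_M(T,1)\to G(T)$ coefficientwise.
\end{lem}
\begin{proof}
By Lemma \ref{lem:closure}(a), $\prod_{k=1}^N(T_k+\sum_jm_{kj}z_j)\in\V$. By \eqref{eq:rates} each sequence $w_j$ is log-concave. Applying Lemma \ref{lem:closure}(d) to $z_1,\dots,z_J$ in turn gives
\[
\Phi(T,t):=\sum_{(A_0,\dots,A_J)}T^{A_0}\prod_{j=1}^J\Big(t_j^{|A_j|}\,w_j(|A_j|)\prod_{k\in A_j}m_{kj}\Big)\in\V .
\]
For each $j$, multiply by $u_j^M$ with a new variable $u_j$, and apply Lemma \ref{lem:closure}(c) to the pair $(t_j,u_j)$ with a new variable $v_j$. Finally substitute $v_j=Mv$ for all $j$. This shows that
\[
\Psi_M(T,v):=\int_{[0,Mv]^J}\Phi(T,t)\prod_{j=1}^J\Big(v-\frac{t_j}{M}\Big)^Mdt\in\V .
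\]
At $v=1$ each power $t_j^i$ is replaced by
\[
\int_0^Mt^i\Big(1-\frac tM\Big)^Mdt=i!\prod_{l=1}^{i+1}\frac{M}{M+l},
\]
which tends to $i!$. The limit is \eqref{eq:G}.
\end{proof}

\begin{lem}\label{lem:yau}
Let $f\in\V$ be non-zero and let $y,y'\in(0,\infty)^q$. Put $\ell_i=\partial_if(y)/f(y)$ and $\ell'_i=\partial_if(y')/f(y')$. For all real $\theta_1,\dots,\theta_q$,
\begin{equation}\label{eq:yau}
\sum_{i=1}^qy'_i\,\big(2\theta_i\ell'_i-\theta_i^2\ell_i\big)\le\sum_{i=1}^qy_i\ell'_i .
\end{equation}
\end{lem}
\begin{proof}
Since $f(y),f(y')>0$, both sides are continuous in the coefficients of $f$. We may thus assume that $f$ has the form \eqref{eq:vol}. Choose K\"ahler forms $\omega_i\in\alpha_i$. Put $\omega'=\sum_iy'_i\omega_i$ and $\nu=\omega'^n/\int\omega'^n$. By (G5) the class $\sum_iy_i\alpha_i$ contains a K\"ahler form $\omega$ with $\omega^n/\int\omega^n=\nu$.

For a real $(1,1)$-form $\xi$ we have $n\,\xi\wedge\omega^{n-1}=(\tr_\omega\xi)\,\omega^n$, and likewise for $\omega'$. Intersection numbers may be computed with any representatives of the classes. Therefore
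\[
\ell_i=\int(\tr_\omega\omega_i)\,\nu,\qquad
\ell'_i=\int(\tr_{\omega'}\omega_i)\,\nu,\qquad
\sum_iy_i\ell'_i=\frac{n\int\omega\wedge\omega'^{n-1}}{\int\omega'^n}=\int(\tr_{\omega'}\omega)\,\nu .
\]
All these integrals are taken against the same measure, so it suffices to compare the integrands. At a given point choose a basis in which $\omega'$ is the identity matrix and $\omega$ is diagonal with entries $a_1,\dots,a_n>0$. Let $e_{ip}\ge0$ be the $p$-th diagonal entry of $y'_i\omega_i$. Then $\sum_ie_{ip}=1$ for every $p$. Since $2\theta-\theta^2/a\le a$ for $a>0$, we get
\[
\sum_iy'_i\big(2\theta_i\tr_{\omega'}\omega_i-\theta_i^2\tr_\omega\omega_i\big)
=\sum_{i,p}e_{ip}\Big(2\theta_i-\frac{\theta_i^2}{a_p}\Big)
\le\sum_pa_p=\tr_{\omega'}\omega .
\]
Integration gives \eqref{eq:yau}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Put $\theta_k=\lambda'_k/\lambda_k$. Apply Lemma \ref{lem:yau} to $\Psi_M$ at $y=(T,1)$ and $y'=(T',1)$, with $\theta_v=1$ for the variable $v$. This gives
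\[
\sum_kT'_k(2\theta_k\ell'_k-\theta_k^2\ell_k)+\ell'_v-\ell_v\le\sum_kT_k\ell'_k .
\]
By Euler's identity, $\ell_v+\sum_kT_k\ell_k$ and $\ell'_v+\sum_kT'_k\ell'_k$ both equal the degree of $\Psi_M$. Eliminating $\ell'_v-\ell_v$ yields
\[
\sum_k\Big[T'_k\big((2\theta_k-1)\ell'_k-\theta_k^2\ell_k\big)+T_k(\ell_k-\ell'_k)\Big]\le0 .
\]
As $M\to\infty$, Lemma \ref{lem:G} and \eqref{eq:lambda} give $\ell_k\to\lambda_k$ and $\ell'_k\to\lambda'_k=\theta_k\lambda_k$. The $k$-th summand then tends to $-(1-\theta_k)(\lambda'_kT'_k-\lambda_kT_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $r=h(x_0)/h(x)$. If $r=1$ the two throughputs agree, so let $r<1$. Let $\lambda_k$ and $\lambda'_k$ be the rates at $x_0$ and at $x$. Define $y_k>0$ and $\phi_k\in\R$ by
\[
y_k=\lambda_k/S_k,\qquad \lambda'_k/\lambda_k=r+(1-r)\phi_k .
\]
Theorem \ref{thm:compare} with $T_k=h(x_0)/S_k$ and $T'_k=h(x)/S_k$, divided by $h(x)(1-r)^2$, reads
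\begin{equation}\label{eq:phi}
\sum_ky_k\,\phi_k(1-\phi_k)\ge0 .
\end{equation}
Choose the unit of capacity so that the powers $P_k=C_kS_k$ lie in $[1,\kappa]$. Then
\begin{equation}\label{eq:ratio}
\frac{TH(F;x)}{TH(F;x_0)}=r+(1-r)\,\frac{\sum_kP_ky_k\phi_k}{\sum_kP_ky_k}.
\end{equation}
Let $\beta=\sqrt\kappa$, so that $P_k/\beta\in[1/\beta,\beta]$. Maximizing a quadratic in $\phi_k$ gives
\[
P_k\phi_k+\beta\phi_k(1-\phi_k)\le\frac{(P_k+\beta)^2}{4\beta}
=\frac{P_k}{4}\Big(\frac{P_k}{\beta}+2+\frac{\beta}{P_k}\Big)\le(1+\gamma(\kappa))P_k .
\]
Multiply by $y_k$, sum over $k$, and use \eqref{eq:phi}. The fraction on the right of \eqref{eq:ratio} is then at most $1+\gamma(\kappa)$, which proves \eqref{eq:main}.
\end{proof}

The lower bounds come from systems in which the loading server has a long queue at $x_0$ and is critically loaded at $x$.

\begin{lem}\label{lem:construction}
Let $r=h(x_0)/h(x)<1$ and fix two types $(C_i,S_i)$, $i=1,2$. Let $y_i,\phi_i>0$ satisfy
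\begin{equation}\label{eq:norm}
\sum_iy_i\phi_i=\sum_iy_i\phi_i^2=1 .
\end{equation}
There is a sequence of systems with single-server stations and trucks of these types along which
\[
\frac{TH(F;x)}{TH(F;x_0)}\longrightarrow r+(1-r)\,\frac{\sum_iC_iS_iy_i\phi_i}{\sum_iC_iS_iy_i}.
\]
If $\phi_1/S_1=\phi_2/S_2$, all stations can be taken of kind (FCFS).
\end{lem}
\begin{proof}
Write $h_0=h(x_0)$, $h_1=h(x)$ and $n_i=y_i(h_0+(h_1-h_0)\phi_i)$. The $L$-th system has $N_i=\lceil Ln_i\rceil$ trucks of type $i$. The center is a server of kind (PS) with constant rate $L$, to which type $i$ brings exponential work with mean $\phi_i/S_i$. If the two means agree we use (FCFS) instead, which does not change \eqref{eq:G}.

Suppose first that unloading is instantaneous. Consider a site with mean trip length $\eta\in\{h_0,h_1\}$. Since $a!/L^a=\int_0^\infty p^aLe^{-Lp}dp$, we have
\[
G(T)=\int_0^\infty Le^{-Lp}\prod_k(T_k+b_{k1}p)\,dp .
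\]
By \eqref{eq:lambda}, a truck of type $i$ therefore has rate $S_i\,E[(\eta+\phi_iW_L)^{-1}]$, where $W_L$ has a density on $[0,\infty)$ proportional to
\[
e^{L\psi_\eta(p)}\prod_i(\eta+\phi_ip)^{N_i-Ln_i},
\qquad \psi_\eta(p)=-p+\sum_in_i\log(\eta+\phi_ip).
\]
The function $\psi_\eta$ is strictly concave, and its slope tends to $-1$. Uniformly in $L$, the product lies between a positive constant and a constant times $(1+p)^2$. By Laplace's method $W_L$ converges in probability to the maximizer of $\psi_\eta$ on $[0,\infty)$. From \eqref{eq:norm},
\begin{align*}
\psi_{h_0}'(h_1-h_0)&=-1+\sum_iy_i\phi_i=0,\\
\psi_{h_1}'(0)&=-1+\sum_iy_i\phi_i\big(r+(1-r)\phi_i\big)=0 .
\end{align*}
The maximizers are thus $h_1-h_0$ and $0$, respectively. Since $p\mapsto(\eta+\phi_ip)^{-1}$ is bounded and continuous,
\[
\frac{TH(F;x_0)}{L}\to\sum_iC_iS_iy_i,\qquad
\frac{TH(F;x)}{L}\to\sum_iC_iS_iy_i\big(r+(1-r)\phi_i\big).
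\]
Finally, make each warehouse a single server of kind (FCFS). For fixed $L$, the throughputs converge to those just considered as the unloading rates tend to infinity, by \eqref{eq:G}. Choose finite rates for which both throughputs differ from those values by at most $1$. The two limits are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
With $\beta=\sqrt\kappa$ take
\[
\phi_1=\frac{\beta+1}{2},\qquad\phi_2=\frac{\beta+1}{2\beta},\qquad
y_1=\frac{2}{(\beta+1)^2},\qquad y_2=\frac{2\beta^2}{(\beta+1)^2}.
\]
Then $y_1\phi_1=1/(\beta+1)$, $y_2\phi_2=\beta/(\beta+1)$ and $y_i\phi_i^2=1/2$, so \eqref{eq:norm} holds. Moreover $C_1S_1y_1=C_2S_2y_2$. The limit in Lemma \ref{lem:construction} is therefore
\[
r+(1-r)\,\frac{\phi_1+\phi_2}{2}=r+(1-r)(1+\gamma(\kappa)),
\]
which is the right side of \eqref{eq:main}. If $S_1/S_2=\beta$, then $\phi_1/S_1=\phi_2/S_2$.
\end{proof}

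\begin{proof}[Proof of Theorem \ref{thm:fcfs}]
Here $m_{kj}=m_j$ does not depend on $k$. Put
\[
H(n)=\sum_{n_1+\dots+n_J=n}\ \prod_jm_j^{n_j}w_j(n_j),\qquad g(n)=n!\,H(n),\qquad\chi(n)=\frac{H(n-1)}{H(n)},
\]
with $\chi(0)=0$. Then $G_A(T)=\sum_{R\subseteq A}T^Rg(|A|-|R|)$. The function $\chi$ is the throughput of a single-class network of multi-server stations. By \cite{SY}, $\chi(n)$ is increasing and $\chi(n)/n$ is decreasing.

For $A\subseteq F$ let $Q_A$ be the stationary number of trucks at the stations when only the trucks of $A$ circulate. As a function of $h=h(x)$, the probability that $Q_A=n$ is proportional to $c_nh^{-n}$, with $c_n>0$ independent of $h$. Hence $Q_A$ is stochastically decreasing in $h$.

Let $\lambda_k$ and $\lambda'_k$ be the rates at $x^*$ and at $x$, and put $\theta_k=\lambda'_k/\lambda_k$.

\emph{Step 1: the total rate of trips decreases.} By \eqref{eq:lambda},
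\[
\sum_k\lambda_k(T)=\frac1{G(T)}\sum_{R\subsetneq F}T^R\,(N-|R|)\,g(N-|R|-1)=E\chi(Q_F).
\]
This is decreasing in $h$, so $\sum_k\lambda'_k\le\sum_k\lambda_k$.

\emph{Step 2: if $S_k\ge S_l$, then $1\le\theta_k/\theta_l\le S_k/S_l$.} Let $k\ne l$ and $U=F\setminus\{k,l\}$. Distinguishing whether truck $l$ is on the road gives
\[
G_{F\setminus\{k\}}=G_U\cdot(T_l+B),\qquad B=E\,\frac{g(Q_U+1)}{g(Q_U)}=E\,\frac{Q_U+1}{\chi(Q_U+1)} .
\]
The same holds with $k$ and $l$ exchanged. Thus
\[
\frac{\lambda_k(T)}{\lambda_l(T)}=\frac{1/S_l+B/h}{1/S_k+B/h}.
\]
Since $B$ is positive and decreasing in $h$, this quotient lies in $[1,S_k/S_l]$ and is increasing in $h$. The claim follows.

\emph{Step 3: the upper bound.} Let $p_k=\lambda_k/\sum_l\lambda_l$. By Step 1, $\sum_kp_k\theta_k\le1$, and so
\[
\frac{TH(F;x)}{TH(F;x^*)}\le K(p):=\frac{\sum_kp_kC_k\theta_k}{\sum_kp_kC_k\,\sum_kp_k\theta_k}.
\]
Keep the $\theta_k$ fixed, and let $p$ vary over the probability vectors with the same value of $\sum_kp_kC_k$. On this polytope $K$ is linear-fractional, so it is maximal at a vertex. A vertex has at most two positive entries. With one positive entry, $K=1$. With two, say $k$ and $l$ with $S_k\ge S_l$, put $c=C_k/C_l$, $\sigma=\theta_k/\theta_l\ge1$ and $t=p_k/p_l$. Then
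\begin{equation}\label{eq:K}
K=\frac{(1+tc\sigma)(1+t)}{(1+tc)(1+t\sigma)}=1+\frac{(c-1)(\sigma-1)}{t^{-1}+tc\sigma+c+\sigma}.
\end{equation}
If $c\le1$, then $K\le1\le\Lambda$. If $c>1$, the maximum over $t$ is attained at $t=(c\sigma)^{-1/2}$ and equals $(1+\sqrt{c\sigma})^2/(\sqrt c+\sqrt\sigma)^2$. This is increasing in $\sigma$, so by Step 2 it is at most $\Lambda$.

\emph{Step 4: the lower bound.} If $\Lambda=1$, take $x=x^*$. Otherwise let types $1$ and $2$ attain the maximum in $\Lambda$. Choose $p_1+p_2=1$ with $p_1/p_2=(C_1S_1/C_2S_2)^{-1/2}$, and put
\[
\phi_i=\frac{S_i}{p_1S_1+p_2S_2},\qquad y_i=\frac{p_i}{\phi_i}.
\]
Then \eqref{eq:norm} holds and $\phi_1/S_1=\phi_2/S_2$. By \eqref{eq:K} with $\sigma=S_1/S_2$,
\[
\frac{\sum_iC_iS_iy_i\phi_i}{\sum_iC_iS_iy_i}=\frac{\sum_ip_iC_iS_i}{\sum_ip_iC_i\,\sum_ip_iS_i}=\Lambda .
\]
Apply Lemma \ref{lem:construction} with $x_0=x^*$, and then let $h(x)\to\infty$.

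Finally, in the definition of $\Lambda$ the numerator minus the denominator equals $(\sqrt{C_k}-\sqrt{C_l})(\sqrt{S_k}-\sqrt{S_l})$. This gives the stated criterion for $\Lambda=1$.
\end{proof}

\end{document}
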